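# δ-Complete Temporal Logic Trajectory Synthesis for Linear Systems with a Dimension-Free Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness for unbounded temporal logic tasks is usually obtained by gridding the state space, at a cost exponential in its dimension. We remove this cost for discrete-time linear systems with bounded polytopic constraints. Let $D$ be the max-norm diameter of the state set and $s$ the input size. Given a linear temporal logic formula $\varphi$ over polyhedra and a tolerance $\delta$, our first algorithm stops in time $2^{O(|\varphi|D/\delta)}s^{O(1)}$. It returns an eventually periodic trajectory that satisfies $\varphi$ with dynamics error at most $\delta$ per step, or proves that no exact trajectory, periodic or not, satisfies $\varphi$. Our second algorithm returns an exact trajectory in time $2^{O(|\varphi|D^2/(\varepsilon\eta))}s^{O(1)}$ whenever $\varphi$ can be met with margin $\varepsilon$ and the constraints can be kept under disturbances of size $\eta$. Neither algorithm assumes stability. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors. The first result extends to adversarial switching, with a doubly exponential dependence on $D/\delta$ for fixed formula size and number of modes.

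## I. Introduction

Symbolic control seeks inputs that make a physical system satisfy a temporal logic formula. Many tasks, such as patrolling and recharging, have no deadline. A planner for such tasks must reason about infinite trajectories, and it must know when to give up.

One way to obtain a stopping rule is to grid the state space. This gives completeness up to any tolerance, but the number of cells is exponential in the state dimension $n$. Another way is to search directly for a trajectory by linear or mixed-integer programming. Each query then has size polynomial in $n$, but one needs to know how long a trajectory to try.

Da Silva, Kurtz and Lin [1] took the second route. In their algorithm, a SAT solver proposes a sequence of polytopes, and a linear programming (LP) solver tries to follow it with dynamics error at most $\delta$. Their main theorems state soundness and completeness for unbounded Temporal Logic over Reals (RTL). They assume a stable system, transitions only between adjacent cells, and solutions that are finite or periodic. Their complexity estimate depends on the trajectory length, which they do not bound.

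We keep the two layers and the tolerance, drop the three assumptions, and bound the search independently of $n$. For a discrete-time linear system with bounded polytopic constraints, state diameter $D$ and input size $s$, we prove the following.

1. In time $2^{O(|\varphi|D/\delta)}s^{O(1)}$, one can find a satisfying trajectory with dynamics error at most $\delta$ per step, or rule out all exact satisfying trajectories. Counterexamples of $\lceil D/\delta\rceil$ steps suffice in every dimension (Theorems 1–3).
2. Suppose the task can be met with margin $\varepsilon$ and the constraints can be kept under disturbances of size $\eta$. Then an exact satisfying trajectory can be found in time $2^{O(|\varphi|D^2/(\varepsilon\eta))}s^{O(1)}$ (Theorems 1–3).
3. Up to constant factors, the first exponent is optimal for trajectory length. Under the Exponential Time Hypothesis (ETH), both are optimal for running time (Theorem 4).
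4. The first result extends to an adversary that switches the dynamics. For fixed formula size and number of modes, the dependence on $D/\delta$ becomes doubly exponential, and under ETH it must (Theorem 5).

To our knowledge, these are the first guarantees of this kind, for full linear temporal logic over arbitrary polyhedra, whose cost is polynomial in the dimension at fixed formula size and relative tolerances.

Section II discusses earlier work, Section III states the problems, and Section IV outlines the method. Sections V and VI develop the two layers, and Section VII combines them. Section VIII gives lower bounds, Section IX treats adversarial switching, and Section X concludes.

## II. Related Work

The relevant methods are based on partitions, on trajectories, or on finite memory.

Partition-based methods have the strongest completeness guarantees. Damm, Pinto and Ratschan [2] proved that abstraction refinement terminates for robust temporal properties. Liu [3], [4] constructed finite abstractions that lie between a system and a small perturbation of it. Li, Sun and Liu [5] obtained robust completeness for deterministic Büchi objectives by adaptive subdivision. These results cover nonlinear systems, but a grid of mesh $\delta$ on a cube of side $D$ has $(D/\delta)^n$ cells. Grids give the better bound when $n$ is fixed and $\delta\to0$, while our bounds are better when $n$ is large. Exact finite bisimulations exist for controllable linear systems with specially adapted predicates [6]. The size lower bounds of [7] concern abstractions that approximate states, which ours do not attempt.

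Trajectory-based methods encode a bounded or periodic trajectory as a mixed-integer or satisfiability problem [1], [8], [9]. Kurtz and Lin [10] use graphs of convex sets and obtain polynomial dependence on the dimension. Their method is sound for general formulas, and its completeness guarantee is for the co-safe fragment. Morozov et al. [11] study walks of unbounded length in such graphs, using a greedy search without a completeness guarantee.

Finite-memory methods use words as abstract states. Our discrete layer is the $l$-complete approximation of Moor and Raisch [12], refined lazily in the spirit of [13]. Mode sequences play a similar role for incrementally stable switched systems [14]. We add a sharp accuracy bound for this abstraction that depends on neither dimension nor stability. Its proof averages over shifted windows, an idea akin to Baker's shifting technique [15] and its use for periodically specified problems [16]. Tracking a plan made for a tightened formula is also an established idea [17]. Here we first make the plan's error exponentially small, so that the tracking gain does not enter the exponent of the running time.

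## III. Preliminaries

### A. System

Consider
$$x_{k+1}=Ax_k+Bu_k,\qquad x_0=\bar x\in\mathcal X,\qquad (x_k,u_k)\in\mathcal X\times\mathcal U. \tag{1}$$
The sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are bounded, full-dimensional polytopes given by inequalities. All data are rational, and $A$ and $B$ are arbitrary. Norms and balls refer to the maximum norm unless marked otherwise. The diameter $D$ of $\mathcal X$ is computable by $2n$ LPs. If the states are scaled to $[-1,1]$, then $D\le2$ for every $n$.

**Definition 1.** A *path* is a sequence $\xi=(x_k,u_k)_{k\ge0}$ in $\mathcal X\times\mathcal U$ with $x_0=\bar x$. Its *defects* are
$$d_k(\xi)=x_{k+1}-Ax_k-Bu_k .$$
It is a *$\delta$-run* if $\|d_k(\xi)\|\le\delta$ for all $k$, and a *run* if all defects vanish. A sequence is an *$(H,T)$-lasso*, of *length* $H+T$, if it has period $T\ge1$ from index $H$ on.

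A convex combination of paths is a path, and its defects are the same combination of their defects.

### B. Linear Temporal Logic over Polyhedra

A *region* is a subset of $\mathbb R^n$ defined by finitely many strict or non-strict rational affine inequalities. Formulas are given by
$$\varphi::=\top\mid\bot\mid\pi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi,$$
where $\pi$ is a region. The operators $\Diamond$ and $\square$ are derived as usual. Negations can be pushed into the inequalities, so this is full linear temporal logic (LTL) over affine predicates, and it contains RTL.

Let $\Pi$ be the set of regions in $\varphi$, and let $\Sigma=2^\Pi$. A path satisfies $\varphi$ if the word $(\{\pi\in\Pi:x_k\in\pi\})_{k\ge0}$ does, under the standard LTL semantics. The size $|\varphi|$ is the number of subformulas. A region counts once, however many inequalities it has. We write $s$ for the bit length of the whole input, including tolerances.

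### C. Problem Formulation

The first problem uses the same kind of tolerance as [1].

**Problem 1.** Given (1), $\varphi$ and a rational $\delta\in(0,D]$, return a lasso $\delta$-run satisfying $\varphi$, or report correctly that no run satisfies $\varphi$.

The second problem asks for exact dynamics. Let $\pi^\varepsilon$ be the set of points whose closed $\varepsilon$-ball lies in $\pi$. It is the region obtained by replacing each $a^\top x>b$ by $a^\top x>b+\varepsilon\|a\|_1$, and likewise for $\ge$. Let $\varphi^\varepsilon$ be $\varphi$ with each $\pi$ replaced by $\pi^\varepsilon$.

**Definition 2.** The system is *$\eta$-viable* if every sequence $(w_k)$ with $\sup_k\|w_k\|\le\eta$ is the defect sequence of some path. An instance is *$(\varepsilon,\eta)$-robust* if the system is $\eta$-viable and some run satisfies $\varphi^\varepsilon$.

In particular, an instance is robust if some feedback strategy enforces $\varphi^\varepsilon$ and the constraints against all additive disturbances of size $\eta$. Definition 2 asks for less: the disturbed paths may anticipate the disturbance and need not satisfy the formula.

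**Problem 2.** Given (1), $\varphi$ and rational $\varepsilon,\eta\in(0,D]$, return a finitely described controller that generates a run satisfying $\varphi$, or report correctly that the instance is not $(\varepsilon,\eta)$-robust.

## IV. Overview

The discrete layer proposes an infinite sequence of convex cells that would enforce $\varphi$. The continuous layer checks each window of $N$ steps by a separate LP. An infeasible window is returned as a counterexample and is never proposed again.

If all windows are feasible, their solutions may disagree completely where they overlap. At each time, however, they lie in the same convex cell, so their average lies there too. From one time to the next, only one of the $N$ averaged solutions is replaced. The average therefore has defects of size at most $D/N$.

For exact dynamics, viability supplies a second path whose defects point the opposite way. Mixing in a little of this path halves the defects. After polynomially many halvings, a stabilizing linear feedback removes what remains.

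## V. Discrete Task Planning

### A. Plans

A letter $\alpha\in\Sigma$ defines the convex *cell* $\mathcal P(\alpha)=\mathcal X\cap\bigcap_{\pi\in\alpha}\pi$. Cells may overlap. A *plan* is a word $\sigma\in\Sigma^\omega$. A path *follows* $\sigma$ if $x_k\in\mathcal P(\sigma_k)$ for all $k$.

**Proposition 1.** A path satisfies $\varphi$ if and only if it follows some plan that satisfies $\varphi$.

*Proof.* A path follows its own word. Conversely, if it follows $\sigma$, each letter of its word contains the corresponding letter of $\sigma$. Since $\varphi$ has no negation, structural induction shows that enlarging letters preserves satisfaction. ∎

### B. Counterexamples

Fix an integer $N\ge1$.

**Definition 3.** The *window* of $\sigma$ at $j\ge0$ is $\sigma_j\cdots\sigma_{j+N}$. A *witness* for it consists of points
$$(x^j_k,u^j_k)\in\mathcal P(\sigma_k)\times\mathcal U,\qquad j\le k\le j+N,$$
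with $x^j_{k+1}=Ax^j_k+Bu^j_k$ for $j\le k<j+N$. For $j=0$ we also require $x^0_0=\bar x$. A window without a witness is a *counterexample*.

The existence of a witness depends only on the word and on whether $j=0$. It is decided by one LP, in which we maximize a common slack, capped at $1$, in the strict inequalities. Hence we can find a rational witness, or show that none exists, in time polynomial in $N$ and $s$ [18].

We store counterexamples in two sets $C_0,C\subseteq\Sigma^{N+1}$. A plan *avoids* them if its window at $0$ is outside $C_0$ and all its later windows are outside $C$.

**Proposition 2.** In time $2^{O(|\varphi|N)}$ one can decide whether some plan satisfies $\varphi$ and avoids $(C_0,C)$. If so, one can find such a plan that is a lasso of length $2^{O(|\varphi|N)}$, within the same time.

*Proof.* A Büchi automaton accepting exactly the words that satisfy $\varphi$ can be built in time $2^{O(|\varphi|)}$ [19]. Avoidance is checked by a deterministic automaton that stores the last $N+1$ letters, or all letters if fewer have been read. It tests against $C_0$ when its memory first fills, and against $C$ afterwards. It has at most $(N+2)|\Sigma|^{N+1}$ states.

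Since $|\Sigma|\le2^{|\varphi|}$, the product has size $2^{O(|\varphi|N)}$. It accepts a word exactly when some reachable accepting state lies on a cycle. A shortest route to that state and a shortest cycle through it give the lasso. ∎

**Remark 1.** Avoidance is itself an LTL property, so a complete SAT-based LTL solver can serve as the discrete layer. Automata are used only to obtain the worst-case bounds.

## VI. Continuous Motion Planning

### A. Dynamical Feasibility

The next proposition passes from finite windows to an infinite path.

**Proposition 3.** If every window of $\sigma$ has a witness, then some $(D/N)$-run follows $\sigma$. If $\sigma$ is an $(H,T)$-lasso, this path can be chosen to be an $(H+N,T)$-lasso.

*Proof.* Choose witnesses so that equal windows at positions $j\ge1$ receive the same witness, up to the shift in time. For $j<0$, let $(x^j,u^j)$ denote the witness at $0$. Define
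$$(x_k,u_k)=\frac1N\sum_{j=k-N+1}^{k}(x^j_k,u^j_k),\qquad k\ge0. \tag{2}$$
Each witness in this sum is defined at both $k$ and $k+1$. For $j\ge0$ this holds because $j\le k<j+N$. An index $j<0$ occurs only when $k<N-1$.

Every term of (2) lies in the convex set $\mathcal P(\sigma_k)\times\mathcal U$, and hence so does the average. For $k=0$ every term has state $\bar x$. Thus (2) is a path that follows $\sigma$. By linearity,
$$Ax_k+Bu_k=\frac1N\sum_{j=k-N+1}^{k}x^j_{k+1},\qquad\text{whereas}\qquad x_{k+1}=\frac1N\sum_{j=k-N+2}^{k+1}x^j_{k+1}.$$
Subtracting gives
$$d_k=\frac1N\left(x^{k+1}_{k+1}-x^{k-N+1}_{k+1}\right). \tag{3}$$
Both points lie in $\mathcal X$, so $\|d_k\|\le D/N$.

Finally, let $\sigma$ be an $(H,T)$-lasso and let $k\ge H+N$. Every index $j$ in (2) is then at least $H+1$. The windows at $j$ and $j+T$ are equal and have the same witness. Hence $(x_{k+T},u_{k+T})=(x_k,u_k)$. ∎

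**Example 1.** The bound $D/N$ is attained for every $N$. Take $x_{k+1}=x_k+u_k$ with $\mathcal X=[0,1]$, $\mathcal U=[1/N,2]$ and $\bar x=0$. Every window of the plan $\emptyset^\omega$ has a witness with states $0,1/N,\dots,1$. A $\delta$-run satisfies $1\ge x_k\ge k(1/N-\delta)$ for all $k$, which forces $\delta\ge1/N$.

**Remark 2.** The search in [1, Algorithm 3] rejects a segment when one more step lowers the LP value by less than $\delta$. Such a test can stop too early. For an integrator with $|u|\le\delta$, covering a unit distance in $\ell\le1/\delta$ steps needs defect $1/\ell-\delta$. Near $\ell=\delta^{-1/2}$, the gain from another step drops below $\delta$ while the defect is still about $\sqrt\delta$. Yet an exact crossing exists with $\lceil1/\delta\rceil$ steps. Our proofs use no result of [1].

### B. Reducing the Defects

**Proposition 4.** Let the system be $\eta$-viable, and let $\xi$ be an $(H,T)$-lasso $\beta$-run with $\beta>0$. Put $M=\lceil2D/\eta\rceil$ and $\mu=\beta/(\beta+\eta)$. Then there is an $(H+M,T)$-lasso path $\zeta$ such that $(1-\mu)\xi+\mu\zeta$ is a $(\beta/2)$-run.

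*Proof.* Let $w_k=-(\eta/\beta)d_k(\xi)$. Then $\|w_k\|\le\eta$, the sequence $w$ has period $T$ from $H$ on, and
$$(1-\mu)d_k(\xi)+\mu w_k=0. \tag{4}$$
By viability, some path $\zeta'$ has defects $w$.

We first construct a periodic tail with the same defects. For $R\ge1$ and $k\ge H$, put
$$\zeta^R_k=\frac1R\sum_{i=0}^{R-1}\zeta'_{k+iT}.$$
This sequence lies in $\mathcal X\times\mathcal U$ and has defects $w_k$. Moreover, $\zeta^R_{k+T}-\zeta^R_k=(\zeta'_{k+RT}-\zeta'_k)/R$ tends to $0$ as $R\to\infty$. By compactness and a diagonal argument, a subsequence converges at every $k\ge H$. Its limit $\zeta''$ lies in $\mathcal X\times\mathcal U$, has period $T$, and has defects $w_k$.

Next we pass gradually from $\zeta'$ to $\zeta''$. Let $t_k=0$ for $k\le H$, and $t_k=\min\{1,(k-H)/M\}$ afterwards. Put
$$\zeta_k=(1-t_k)\zeta'_k+t_k\zeta''_k,$$
read as $\zeta'_k$ for $k<H$. This is an $(H+M,T)$-lasso path, and its defect is $w_k$ for $k<H$. For $k\ge H$, writing $z',z''$ for the state components of $\zeta',\zeta''$, we have
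$$d_k(\zeta)=w_k+(t_{k+1}-t_k)(z''_{k+1}-z'_{k+1}).$$
Hence $\|d_k(\zeta)-w_k\|\le D/M\le\eta/2$. By (4), the defects of $(1-\mu)\xi+\mu\zeta$ have norm at most $\mu\eta/2\le\beta/2$. ∎

### C. Exact Runs

We use a standard construction from linear systems theory [20], with attention to its bit complexity.

**Proposition 5.** In time polynomial in $s$, one can either show that the system is $\eta$-viable for no $\eta>0$, or compute a rational matrix $K$ and a rational $\kappa\ge1$ with the following property. If $e_0=0$ and $e_{k+1}=(A+BK)e_k+w_k$, then for all $k$,
$$\max\{\|e_k\|,\|Ke_k\|\}\le\kappa\sup_i\|w_i\|.$$

*Proof.* For each column $b_j$ of $B$ in turn, keep $b_j,Ab_j,A^2b_j,\dots$ until the next vector depends on those already kept. Complete these chains to a basis with unit vectors. In this basis $A$ is block upper triangular. It has a companion block for each nonempty chain, followed by a possibly empty block $A_u$.

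Input $j$ acts on the first vector of chain $j$ and controls that block. Ackermann's formula gives a feedback from the coordinates of that chain that makes the block nilpotent. Inputs with empty chains get zero feedback. Returning to the original coordinates, we obtain $K$ such that every nonzero eigenvalue of $F=A+BK$ is an eigenvalue of $A_u$.

The matrix $F$ has spectral radius below $1$ exactly when $Q-F^\top QF=I$ has a unique solution and that solution is positive definite. The construction and this test use only rational linear algebra, and take polynomial time [18].

Suppose the test fails. Then a left eigenvector of $A_u$ gives a nonzero complex row $v$ with $vA=\lambda v$, $vB=0$ and $|\lambda|\ge1$. On any path, $z_k=vx_k$ satisfies $z_{k+1}=\lambda z_k+vd_k$, whatever the inputs. Fix a real $d$ with $\|d\|=\eta$ and $vd\ne0$. By the parallelogram law, we can choose $d_k=\pm d$ successively so that
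$$|z_{k+1}|^2\ge|z_k|^2+|vd|^2.$$
No bounded path has these defects, so the system is not $\eta$-viable.

Otherwise, let $q=\operatorname{tr}Q\ge n$. Then $I\preceq Q\preceq qI$ and $F^\top QF\preceq(1-1/q)Q$. Hence $\|F^k\|_2^2\le q(1-1/q)^k$, and
$$\sum_{k\ge0}\|F^k\|\le\frac{\sqrt{nq}}{1-\sqrt{1-1/q}}\le2q^2 .$$
Take $\kappa=2q^2(1+\|K\|)$. ∎

The gain $\kappa$ may be exponential in $s$. Only its logarithm affects the cost of the next procedure.

**Proposition 6.** Let $\varepsilon,\eta\in(0,D]$ and $\theta=\varepsilon\eta/(16D)$. Let $\xi=(x_k,u_k)$ be a rational $(H,T)$-lasso $\theta$-run with $H\ge1$. In time polynomial in $s$, $D/\eta$ and the bit length of $\xi$, one can either show that the system is not $\eta$-viable, or compute a matrix $K$ and a lasso path $\xi^*$ such that the controller
$$\hat u_k=u^*_k+K(\hat x_k-x^*_k) \tag{5}$$
generates a run with $\|\hat x_k-x_k\|\le\varepsilon$ for all $k$.

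*Proof.* Apply Proposition 5, and stop if it rules out viability. By LP, find a ball of radius $\rho>0$ inside $\mathcal X\times\mathcal U$, with center $c=(c_x,c_u)$. Note that $\rho\le D/2$. Let $\xi^c$ be the path $(\bar x,c_u),c,c,\dots$, and let $\beta_c$ be the largest norm of its defects. Put
$$\lambda=\frac{\theta}{\eta+\beta_c}\le\frac{\varepsilon}{16D},\qquad\gamma=\frac{\lambda\rho}{2}\le\frac\varepsilon2,\qquad M=\left\lceil\frac{2D}\eta\right\rceil.$$
Let $J\ge0$ be the least integer with $2^{1-J}\theta\le\gamma/\kappa$. All these numbers have bit length polynomial in $s$, so $J=s^{O(1)}$.

Search for an $(H+JM,T)$-lasso path $\xi^*$ such that:

- (a) $\|d_k(\xi^*)\|\le\gamma/\kappa$ for all $k$;
- (b) $\|x^*_k-x_k\|\le\varepsilon/2$ for all $k$;
- (c) the $\gamma$-ball about $\xi^*_k$ lies in $\mathcal X\times\mathcal U$ for all $k\ge1$.

These constraints are linear and eventually repeat with period $T$. They form one LP of polynomial size.

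*A solution gives the controller.* The error $e_k=\hat x_k-x^*_k$ satisfies $e_0=0$ and $e_{k+1}=(A+BK)e_k-d_k(\xi^*)$. By (a), both $\|e_k\|$ and $\|Ke_k\|$ are at most $\gamma$. The state and input constraints hold at $k=0$ because $e_0=0$, and afterwards by (c). By (b), $\|\hat x_k-x_k\|\le\gamma+\varepsilon/2\le\varepsilon$.

*Viability gives a solution.* The path $\xi^{(0)}=(1-\lambda)\xi+\lambda\xi^c$ is an $(H,T)$-lasso $2\theta$-run. Apply Proposition 4 successively with $\beta=2^{1-i}\theta$, for $i=0,\dots,J-1$. The result is an $(H+JM,T)$-lasso satisfying (a). It has the form
$$\xi^*=(1-\nu)(1-\lambda)\,\xi+(1-\nu)\lambda\,\xi^c+\nu\,\zeta$$
for some path $\zeta$. The weight $\nu$ is at most the sum of the successive weights $\mu$, so
$$\nu\le\sum_{i\ge0}\frac{2^{1-i}\theta}{\eta}=\frac{\varepsilon}{4D}\le\frac14 .$$
Thus $\|x^*_k-x_k\|\le(\lambda+\nu)D\le\varepsilon/2$, which is (b). For $k\ge1$, the center $c$ has weight at least $3\lambda/4$ in $\xi^*_k$. By convexity, the ball of radius $3\lambda\rho/4\ge\gamma$ about $\xi^*_k$ lies in $\mathcal X\times\mathcal U$, which is (c).

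An infeasible LP therefore shows that the system is not $\eta$-viable. ∎

## VII. Window-Guided Synthesis

We now combine the two layers.

**Algorithm 1** (input: the system, $\varphi$, $\delta$).

1. Set $N=\lceil D/\delta\rceil$ and $C_0=C=\emptyset$.
2. Use Proposition 2 to find an $(H,T)$-lasso plan that satisfies $\varphi$ and avoids $(C_0,C)$. If none exists, return *no solution*.
3. Solve the LPs for its windows at $j=0,\dots,H+T$, reusing witnesses for equal windows at positions $j\ge1$.
4. If all have witnesses, return the path (2).
5. Otherwise, add each counterexample to $C_0$ if $j=0$ and to $C$ if $j\ge1$. Go to step 2.

**Algorithm 2** (input: the system, $\varphi$, $\varepsilon$, $\eta$).

1. Run Algorithm 1 on $\varphi^\varepsilon$ with tolerance $\theta=\varepsilon\eta/(16D)$. If it returns *no solution*, return *not robust*.
2. Apply Proposition 6 to the resulting lasso. Return the controller (5) if one is found, and *not robust* otherwise.

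### A. Soundness

**Theorem 1.** Every path returned by Algorithm 1 is a lasso $\delta$-run satisfying $\varphi$. Every controller returned by Algorithm 2 generates a run satisfying $\varphi$.

*Proof.* In Algorithm 1, every window at a position $j\ge1$ equals one at a position in $\{1,\dots,H+T\}$. So all windows have witnesses when step 4 returns. By Proposition 3, the output is a lasso $\delta$-run that follows the plan. By Proposition 1, it satisfies $\varphi$.

In Algorithm 2, the lasso $(x_k,u_k)$ satisfies $\varphi^\varepsilon$. By Proposition 6, the controller generates a run with $\|\hat x_k-x_k\|\le\varepsilon$. Thus $x_k\in\pi^\varepsilon$ implies $\hat x_k\in\pi$ for every region $\pi$, and Proposition 1 applies. ∎

### B. Completeness

**Theorem 2.** Both algorithms terminate on every input. Algorithm 1 returns *no solution* only if no run, periodic or not, satisfies $\varphi$. Algorithm 2 returns *not robust* only if the instance is not $(\varepsilon,\eta)$-robust.

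*Proof.* Each plan avoids the stored counterexamples, so every execution of step 5 adds a new one. There are at most $2|\Sigma|^{N+1}$ such executions, and both algorithms terminate.

Suppose a run satisfies $\varphi$. By Proposition 1, it follows a plan $\sigma$ that satisfies $\varphi$. The pieces of the run are witnesses for all windows of $\sigma$. Hence $\sigma$ avoids $(C_0,C)$ throughout the computation. Proposition 2 decides existence among all plans, so step 2 never fails.

If the instance is robust, the same argument for $\varphi^\varepsilon$ shows that step 1 of Algorithm 2 succeeds. Viability and Proposition 6 show that step 2 succeeds. ∎

### C. Complexity

**Theorem 3.** Algorithm 1 solves Problem 1 in time
$$2^{O(|\varphi|D/\delta)}\,s^{O(1)},$$
and any lasso it returns has length $2^{O(|\varphi|D/\delta)}$. Algorithm 2 solves Problem 2 in time
$$2^{O(|\varphi|D^2/(\varepsilon\eta))}\,s^{O(1)}.$$
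All implied constants are absolute.

*Proof.* Algorithm 1 makes $2^{O(|\varphi|N)}$ rounds. Each round applies Proposition 2 once and solves $2^{O(|\varphi|N)}$ LPs of size polynomial in $N$ and $s$. The output has length $H+N+T$, and each entry is an average of $N$ rational points. Since $N\le2D/\delta$, the first two bounds follow.

For Algorithm 2, substitute $D/\theta=16D^2/(\varepsilon\eta)$. The remaining work is polynomial by Proposition 6, because $D/\eta\le D^2/(\varepsilon\eta)$. ∎

**Remark 3.** Consequently, if any run satisfies $\varphi$, then a lasso $\delta$-run of length $2^{O(|\varphi|D/\delta)}$ does. This gives a stopping horizon for any encoding of lasso $\delta$-runs, including mixed-integer ones. The horizon does not depend on $n$, $m$, $A$ or $B$.

## VIII. Lower Bounds

ETH [21] implies that 3-SAT with $v$ variables cannot be decided in time $2^{o(v)}$ times a polynomial in the input length.

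**Theorem 4.** The following hold even when $A$ is nilpotent and $\mathcal X,\mathcal U$ are cubes.

1. For all integers $r,\ell\ge1$, there is an instance with $|\varphi|=O(r)$ and $D/\delta=8\ell$ in which some run satisfies $\varphi$, but every satisfying lasso $\delta$-run is longer than $2^{r\ell}$.
2. For all integers $r,g,h\ge1$, there is an $(\varepsilon,\eta)$-robust instance with $|\varphi|=O(r)$, $D/\varepsilon=32h$ and $D/\eta=32g$ in which every satisfying lasso run is longer than $2^{rgh}$.
3. Under ETH, Problem 1 cannot be solved in time $2^{o(|\varphi|D/\delta)}s^{O(1)}$, nor Problem 2 in time $2^{o(|\varphi|D^2/(\varepsilon\eta))}s^{O(1)}$. This remains true if the algorithm need only name a valid alternative, without producing a trajectory.

*Proof.* All three parts use a delay line with $p$ channels. Its state is $(x[0],\dots,x[\ell])$ with $x[i]\in\mathbb R^p$, and
$$x_{k+1}[0]=u_k,\qquad x_{k+1}[i]=x_k[i-1]\quad(1\le i\le\ell).$$
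All states and inputs range over $[-2,2]$, so $D=4$. Initial coordinates are $\pm7/4$, and $\delta=1/(2\ell)$.

A coordinate of $x[0]$ *holds* the bit $1$ if it exceeds $3/2$, and the bit $0$ if it is below $-3/2$. For the other stages the thresholds are $1$ and $-1$. Let $\psi$, of size $O(p)$, say that every coordinate of $x[0]$ holds a bit. On a path satisfying $\square\psi$, let $W_k$ be the bits of $x_k[0]$, and let $W_{-i}$ be the bits of $\bar x[i]$.

On a $\delta$-run, a value changes by at most $\ell\delta=1/2$ along the line. Hence
$$x_k[i]\text{ holds the bits }W_{k-i}\qquad(k\ge0,\ 0\le i\le\ell). \tag{6}$$
Conversely, every sequence $W_1,W_2,\dots$ is produced by a run whose coordinates are all $\pm7/4$. We call such a run *clean*.

*Part 1.* Take $p=2r+1$. The channels are data bits $a^1,\dots,a^r$, carry bits $b^1,\dots,b^r$ and a marker $f$. Abbreviate $b^0_k=f_k\vee b^r_{k-1}$, and impose for $k\ge0$ and $1\le j\le r$
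$$f_k=f_{k-\ell},\qquad a^j_k=a^j_{k-\ell}\oplus b^{j-1}_k,\qquad b^j_k=a^j_{k-\ell}\wedge b^{j-1}_k. \tag{7}$$
By (6), each equation relates at most four bits held in $x_k[0]$, $x_k[1]$ and $x_k[\ell]$. Writing each in disjunctive normal form gives a state formula $\chi$ of size $O(r)$. Choose $\bar x$ so that $W_{-\ell},\dots,W_{-1}$ vanish except for $f_{-\ell}=1$, and $W_0$ satisfies (7). Let $G$ express $f_k\wedge b^r_{k-1}$, and put
$$\varphi=\square(\psi\wedge\chi)\wedge\Diamond G.$$

The marker is set exactly at multiples of $\ell$. Read the data bits at times $t\ell,\dots,t\ell+\ell-1$ as an $r\ell$-bit number $Z_t$, least significant bit first. Equations (7) perform addition with carry, so $Z_{-1}=0$ and $Z_t=Z_{t-1}+1\bmod2^{r\ell}$. The formula $G$ detects overflow, and first holds at time $\ell2^{r\ell}$.

The clean run therefore satisfies $\varphi$, and every satisfying $\delta$-run first meets $G$ at that time. An $(H,T)$-lasso takes all its values before time $H+T$. Hence $H+T>\ell2^{r\ell}$.

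*Part 2.* Let $\ell=gh$, and modify the stages $i=g,2g,\dots,hg$. Give each a new input $u[i]$ and a new state $y[i]$, both in $[-2,2]^p$, with
$$x_{k+1}[i]=u_k[i],\qquad y_{k+1}[i]=x_k[i-1],\qquad y_0[i]=x_0[i].$$
Add the conjunct $\square\pi_{\rm copy}$. The single region $\pi_{\rm copy}$ requires $\|x[i]-y[i]\|\le1/(2h)$ at all modified stages.

On an exact run satisfying $\square(\psi\wedge\pi_{\rm copy})$, a value changes only at these $h$ stages, by at most $1/2$ in total. So (6) holds, and with it the length bound of Part 1.

The clean run, with $x[i]=y[i]$, satisfies $\varphi^\varepsilon$ for $\varepsilon=1/(8h)$. To check viability, set all inputs to zero. Each coordinate is then $0$ or $\pm7/4$, plus at most $g+1$ defect entries. For $\eta=1/(8g)$ it stays in $[-2,2]$. The instance is therefore $(\varepsilon,\eta)$-robust.

*Part 3.* Given a 3-CNF formula with $v$ variables, choose $r,\ell$ with $v\le r\ell\le2v$, and take $p=r$. Assign the variables to distinct coordinates of $x[1],\dots,x[\ell]$. Represent a literal by its coordinate, with a minus sign if it is negated. Let the region $\pi_{\rm sat}$ require the three literals of each clause to sum to more than $-3$. Put
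$$\varphi=\square\psi\wedge\Diamond\pi_{\rm sat}.$$

If the CNF is satisfiable, a clean run loads a satisfying assignment, and each clause sum is at least $-7/4$. Conversely, on a satisfying $\delta$-run all coordinates have modulus above $1$, by (6). A clause falsified by their signs would have sum below $-3$. So a visit to $\pi_{\rm sat}$ gives a satisfying assignment. Any solution of Problem 1 thus decides satisfiability, and $|\varphi|D/\delta=O(v)$.

For Problem 2, use the modified line and add $\square\pi_{\rm copy}$. A satisfiable CNF gives a robust instance, and an unsatisfiable one gives an instance with no satisfying run. Here $D^2/(\varepsilon\eta)=1024\ell$, so $|\varphi|D^2/(\varepsilon\eta)=O(v)$. Both reductions take polynomial time. ∎

## IX. Dynamic Environments

Now let an adversary choose a mode $e$ from a finite set $E$ after each input is chosen. The next state is $A_ex+B_eu+c_e$, with rational data. A *$\delta$-policy* assigns a pair $(x_\tau,u_\tau)\in\mathcal X\times\mathcal U$ to each history $\tau\in E^*$. It has state $\bar x$ at the empty history and satisfies
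$$\|x_{\tau e}-A_ex_\tau-B_eu_\tau-c_e\|\le\delta\qquad(\tau\in E^*,\ e\in E).$$
It *wins* if $\varphi$ holds along every infinite sequence of modes.

We use two standard facts [22]. Every LTL formula has a computable equivalent deterministic parity word automaton. For a fixed number of priorities, emptiness of a nondeterministic parity tree automaton is decidable in polynomial time, and a finite-state accepted tree can be constructed if one exists.

**Theorem 5.** Fix $|E|$ and $|\varphi|$, and let $\delta\in(0,D]$. In time $2^{2^{O(D/\delta)}}s^{O(1)}$, one can construct a finite-state winning $\delta$-policy or show that no winning $0$-policy exists. Under ETH, time $2^{2^{o(D/\delta)}}s^{O(1)}$ is impossible, already for two modes and formulas of a fixed size.

*Proof.* Let $N=\lceil D/\delta\rceil$. A plan is now a labelled tree $\sigma:E^*\to\Sigma$. Its window at $\tau$ is the subtree of depth $N$ rooted at $\tau$. A witness assigns to each node of the window a state in that node's cell and an input in $\mathcal U$. It obeys the dynamics exactly on every edge, and starts at $\bar x$ if $\tau$ is empty. There are $2^{2^{O(N)}}$ windows, and each gives an LP of size $2^{O(N)}s^{O(1)}$. Solve them all.

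Build a tree automaton whose states are the windows that have witnesses, with a flag for the root. At each node it checks that the top letter of its window is the node's label. It also checks that the children's windows agree with its own where they overlap. By induction on the depth within a window, the guessed windows are the true ones. The automaton therefore accepts exactly the plans all of whose windows have witnesses.

Take its product with the parity automaton for $\varphi$, run along every branch. The labels of any winning $0$-policy form an accepted tree, so emptiness rules out such policies.

Otherwise, take a finite-state accepted tree. At a node of depth $k$, average the witnesses rooted at its ancestors of depths $\max\{j,0\}$, for $j=k-N+1,\dots,k$. Here a node counts as its own ancestor. Along each branch this is formula (2). All $N$ witnesses obey the same affine law on the next edge, so (3) still holds. We obtain a winning $\delta$-policy. Its value depends only on the last $N$ flagged windows and modes, so it is finite-state and has the stated size.

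For the lower bound, pad a 3-CNF formula to $v=2^t$ variables, with $t\ge1$. Use stages $x[i]\in[-2,2]^{2^{t-i}}$ for $0\le i\le t$, with all initial coordinates $7/4$. The input, in $[-2,2]^v$, sets $x[0]$. For $i\ge1$, stage $i$ receives the first or second half of stage $i-1$, according to the mode. Define $\pi_{\rm sat}$ on $x[0]$ as before, and put
$$\varphi=\bigcirc\square\pi_{\rm sat}\ \wedge\ \square\big(x[t]>3/2\ \vee\ x[t]<-3/2\big),\qquad\delta=\frac1{2t}.$$

A satisfying assignment, applied as a constant input with entries $\pm7/4$, gives a winning $0$-policy. Conversely, fix a node of depth one in a winning $\delta$-policy. The adversary can route any coordinate of its $x[0]$ to $x[t]$, and that value changes by at most $1/2$ on the way. Every such coordinate therefore has modulus above $1$, and their signs satisfy the CNF. Since $D/\delta=8\log_2v$, the claim follows. ∎

## X. Conclusion

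For linear systems with bounded polytopic constraints, feasibility of every window of $\lceil D/\delta\rceil$ steps implies that an infinite plan can be followed with tolerance $\delta$. This yields terminating synthesis for unbounded LTL, and exact trajectories for robust instances, in polynomial time at fixed formula size and relative tolerances. Under ETH, the exponential dependence on those parameters is unavoidable. The results are worst-case guarantees, and we have not evaluated the algorithms experimentally. We leave open whether the exponent for exact trajectories can be lowered when a feedback strategy enforces the whole specification under disturbances.
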